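# Noise Thresholds for Bounded Component Analysis: Exact Separation and the Onset of False Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract—** In the absence of noise, the volume ratio objective of Bounded Component Analysis (BCA) separates dependent sources and has no false local maxima. We study both properties under additive bounded noise. We assume a square invertible mixing matrix, and that the convex hull of the observations is the Minkowski sum of the signal and noise hulls, either exactly or in the large-sample limit. Let $\varepsilon$ be the largest ratio of noise range to signal range at a zero-forcing output. Our main result is that, for $\varepsilon<5/7$, the global maxima are *exactly* the perfect separators, for any number of sources and any unknown noise shape. This is within 3 dB of the limit for all methods: the mixing matrix is identifiable up to scaling and permutation for $\varepsilon<1$, and need not be for $\varepsilon=1$. The absence of false local maxima is more fragile. For $p$ sources and noise that is isotropic in source coordinates, false maxima of the limiting objective first appear at $\varepsilon=(1+o(1))p^{-1/4}$. When the noise shape is known, subtracting a moderate overestimate of its contribution to the ranges removes them.

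**Index terms—** Bounded Component Analysis, Dependent Source Separation, Bounded Noise, Determinant Inequalities

## I. INTRODUCTION

Blind Source Separation (BSS) aims to recover signals from mixtures produced by an unknown system. Independent Component Analysis (ICA) does so by assuming that the sources are independent [1]. For sources of bounded amplitude, the output ranges provide a separation criterion [2]. Cruces [3] showed that independence can then be replaced by a product condition on the source supports, which led to Bounded Component Analysis (BCA). Erdogan [4] formulated BCA as the maximization of a ratio of volumes, and weaker conditions for its success were given in [5], [6].

The noise-free objective is well understood. Its global maxima are the perfect separators [4]. Pham and Vrins [7] showed that the simultaneous range criterion has no false local maxima. Inan, Erdogan and Cruces [8] proved that every stationary point of the algorithms in [4] is a perfect separator or a saddle point. They pointed out that noise invalidates the assumptions of their analysis, and they examined its effect by simulation.

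Noise is a natural concern for a method built on extreme values. In ICA, cumulants and related functionals cancel unknown noise when the sources are independent and the noise is Gaussian [9], [10]. Noisy and underdetermined mixtures were treated with a different BCA criterion in [11]. We are not aware of an earlier guarantee that the volume ratio gives exact separation under noise of arbitrary shape, at a level independent of the number of sources.

This article gives such a guarantee, and shows that the corresponding statement about local maxima is false. We consider square mixing, bounded noise and a noisy version of the vertex assumption of [4], [8]. In terms of the peak noise-to-signal ratio $\varepsilon$, the results are as follows.

- For $\varepsilon<5/7$, the global maxima are exactly the perfect separators (Theorem 1). The noise may be colored or asymmetric, or may consist of any number of additional sources.
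- The threshold for identifiability by any method is $\varepsilon=1$. The volume ratio attains it when the noise spans at most two dimensions (Theorem 2). For general noise, we do not determine its behavior in the interval $5/7\le\varepsilon<1$ completely.
- For isotropic noise, the limiting objective first acquires false local maxima at $\varepsilon=(1+o(1))p^{-1/4}$ (Theorem 3).
- If the noise shape is known and its level is moderately overestimated, a compensated objective has no false local maxima (Theorem 4).

The main tool is a determinant inequality for the sum of the $\ell_1$ norm and an arbitrary seminorm. Its closest antecedents are Schinzel's inequality [12], which corresponds to a seminorm of rank one, and the complex counterpart in Dobrowolski's work on the Mahler measure [13].

Section II describes the noisy setup and Section III the objectives. Sections IV and V treat global maxima and stationary points, respectively. Section VI covers complex signals, Section VII evaluates the bounds numerically, and Section VIII concludes. The longer proofs are in the Appendix.

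*Notation:*

| Notation | Meaning |
|---|---|
| $p$, $N$ | number of sources, number of samples |
| $H$, $W$ | mixing matrix, separator matrix |
| $G=WH$ | overall mapping |
| $g_m$ ($G_{:,j}$) | row $m$ (column $j$) of $G$ |
| $T_m$ | support of $g_m$ |
| $e_j$, $\mathbf 1$ | coordinate vector, all-ones vector |
| $\mathrm{Co}$ | convex hull |

## II. NOISY BOUNDED COMPONENT ANALYSIS SETUP

The observations are
$$y(k)=Hs(k)+n(k),\qquad k=1,\dots,N, \tag{1}$$
where $H\in\mathbb R^{p\times p}$ is invertible. If there are more sensors than sources, $y$ denotes the result of a fixed linear reduction to $p$ channels. The sources may be dependent. After absorbing their scales into $H$ and discarding an offset, their bounding hyper-rectangle is $[-1,1]^p$. The noise lies in an unknown compact set $\mathcal N$.

The separator outputs are $z(k)=Wy(k)$. We call $G=WH$ a *perfect separator* if it has exactly one nonzero entry in each row and each column.

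The noise enters the analysis through the seminorm
$$h(g)=\frac12\Big(\max_{n\in\mathcal N}gH^{-1}n-\min_{n\in\mathcal N}gH^{-1}n\Big) \tag{2}$$
on row vectors. The *rank* of $h$ is the codimension of its null space, which equals the affine dimension of $\mathcal N$. We define
$$\varepsilon_j=h(e_j),\qquad \varepsilon=\max_j\varepsilon_j,\qquad \varphi(g)=\|g\|_1+h(g). \tag{3}$$
Thus $\varepsilon_j$ is the noise range divided by the signal range at output $j$ of the zero-forcing separator $H^{-1}$. For binary sources and centered noise, $\varepsilon<1$ is the open-eye condition of equalization theory [14].

Assumption (A1) of [4], [8] requires the source samples to contain the vertices of their bounding hyper-rectangle. Its noisy counterpart is the following.

*Assumption:* $\mathrm{Co}\{y(1),\dots,y(N)\}=H[-1,1]^p+\mathrm{Co}\,\mathcal N$. **(A2)**

Under (A2), the range of output $m$ is $\hat R_m=2\varphi(g_m)$. The assumption holds for a finite noise alphabet once every source vertex has occurred with every noise value. More generally, we say that it holds *with accuracy* $\delta\in[0,1)$ if, for every $G$,
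$$2(1-\delta)\varphi(g_m)\le \hat R_m\le 2\varphi(g_m). \tag{4}$$
Suppose that the samples are i.i.d., that the source support contains the vertices, and that the noise is independent of the sources with support $\mathcal N$. Then the sample hull converges to the right side of (A2), so $\delta\to0$ almost surely. Unbounded noise is outside our scope.

## III. GEOMETRIC OBJECTIVES IN THE PRESENCE OF NOISE

Let $\hat{\mathbf R}_z$ be the output sample covariance. Up to constant factors, the objectives of [4] are
$$J_1(W)=\frac{\sqrt{\det\hat{\mathbf R}_z}}{\prod_m\hat R_m},\qquad J_{2,r}(W)=\frac{\sqrt{\det\hat{\mathbf R}_z}}{\|(\hat R_1,\dots,\hat R_p)\|_r^p}. \tag{5}$$
Since $W$ is square, the numerator is a constant multiple of $|\det G|$, even with noise. Under (A2), or in the limit $\delta\to0$, $J_1$ is therefore proportional to
$$J(G)=\frac{|\det G|}{\prod_m\varphi(g_m)}. \tag{6}$$
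This function is invariant under row scaling, and strictness of a maximum is always understood modulo this invariance. All perfect separators have the value $J^*=\prod_j(1+\varepsilon_j)^{-1}$. A local maximum that is not a perfect separator is called *false*.

It suffices to study $J_1$. The arithmetic-geometric mean inequality gives $J_{2,r}\le p^{-p/r}J_1$, with equality exactly when all ranges are equal. If the ranges are unequal, slightly enlarging the smallest one increases $J_{2,r}$. Hence, for $1\le r\le\infty$, the local (global) maxima of $J_{2,r}$ are the local (global) maxima of $J_1$ with equalized ranges.

## IV. GLOBAL MAXIMUM CHARACTERIZATION

### A. Noise of Arbitrary Shape

*1) Examples:* The model covers several kinds of disturbance.

- *More sources than sensors.* If $n=Bu$ with $u\in[-1,1]^L$, then $\varepsilon$ is the largest $\ell_1$ norm of a row of $H^{-1}B$. The number $L$ is unrestricted.
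- *Intersymbol interference.* This is the previous case, with $u$ collecting past source vectors.
- *Sensor noise.* If $\mathcal N$ is the Euclidean ball of radius $\rho$, then $\varepsilon_j$ is $\rho$ times the Euclidean norm of row $j$ of $H^{-1}$.

*2) Characterization of the global maxima:* The result rests on the following inequality.

**Lemma 1:** *Let $h$ be a seminorm on $\mathbb R^p$ and let $\varphi=\|\cdot\|_1+h$. Suppose that either*

*(a) $h(e_j)\le 5/7$ for all $j$, or*

*(b) $h(e_j)\le1$ for all $j$, and $h$ has rank at most two.*

*Then every $G\in\mathbb R^{p\times p}$ satisfies*
$$|\det G|\prod_{j=1}^p\varphi(e_j)\le\prod_{m=1}^p\varphi(g_m). \tag{7}$$

*Proof:* See Appendix A.

For $h(g)=|\sum_jg_j|$, (7) is Schinzel's inequality [12]. Part (b) and its proof should be regarded as an adaptation of [12], [13]. Part (a) places no restriction on the rank and is the new ingredient.

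We measure the interference in an output by
$$\iota(g)=1-\|g\|_\infty/\|g\|_1,$$
which vanishes exactly when $g$ has a single nonzero entry.

**Theorem 1:** *Let $\varepsilon<5/7$ and $c=\dfrac{5-7\varepsilon}{12(1+\varepsilon)}$. For every $p$, every invertible $H$, every compact noise set and every invertible $G$,*
$$J(G)\le J^*\prod_{m=1}^p\big(1-c\,\iota(g_m)\big). \tag{8}$$
*In particular, the global maxima of $J$ are exactly the perfect separators.*

*Proof:* Put $\gamma=(5-7\varepsilon)/12$ and
$$\varphi'(g)=\varphi(g)-\gamma\big(\|g\|_1-\|g\|_\infty\big)=(1-\gamma)\Big(\|g\|_1+\frac{h(g)+\gamma\|g\|_\infty}{1-\gamma}\Big).$$
Since $(\varepsilon+\gamma)/(1-\gamma)=5/7$, Lemma 1(a) shows that (7) holds for $\varphi'$. We have $\varphi'(e_j)=1+\varepsilon_j$. Moreover, $\varphi(g)\le(1+\varepsilon)\|g\|_1$ gives
$$\varphi'(g)=\varphi(g)-\gamma\,\iota(g)\|g\|_1\le\varphi(g)\big(1-c\,\iota(g)\big).$$
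Substitution yields (8). An invertible matrix with $\iota(g_m)=0$ for all $m$ is a perfect separator. ∎

**Corollary 1:** *Let $\varepsilon<5/7$, and let (A2) hold with accuracy $\delta$. Then every global maximizer $\hat G$ of the sample objective $J_1$ satisfies*
$$\frac1p\sum_{m=1}^p\iota(\hat g_m)\le\frac{\delta}{c}. \tag{9}$$
*As $\delta\to0$, the row-normalized maximizers approach the set of perfect separators.*

*Proof:* Comparing $\hat G$ with the identity and using (4) gives $J(\hat G)\ge(1-\delta)^pJ^*$. Together with (8) and the arithmetic-geometric mean inequality, this gives (9). Row-normalized matrices form a compact set, and every limit point has $J=J^*$. ∎

*3) Remarks about Theorem 1:* The outputs still contain noise, but the cross-talk between the $p$ sources is exactly zero. The objective achieves this without any information about the noise. Neither the threshold nor the constant in (9) depends on $p$, and $H$ enters only through $\varepsilon$.

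Geometrically, let $B$ be a compact convex subset of the open cube $(-5/7,5/7)^p$. The theorem says that the unique parallelotope of least volume containing $[-1,1]^p+B$ is its axis-parallel bounding box.

### B. The Limit of Identifiability

The next theorem shows that at most a factor $7/5$, or 2.93 dB, separates Theorem 1 from what any method can guarantee.

**Theorem 2:**

*(a) Suppose that two models $(H,\mathcal N)$ and $(H',\mathcal N')$ have peak ratios below one and give the same hull in (A2). Then $H^{-1}H'$ is a perfect separator.*

*(b) If $\varepsilon<1$, every perfect separator is a strict local maximum of $J$. If the noise also has rank at most two, the global maxima are exactly the perfect separators.*

*(c) For every $p\ge2$, there are two models with $\varepsilon=1$ and noise of rank one that satisfy (A2) and produce identical observations, although $H^{-1}H'$ is not a perfect separator. Both $W=H^{-1}$ and $W=H'^{-1}$ maximize $J_1$.*

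*Proof:* See Appendix B.

## V. STATIONARY POINT CHARACTERIZATION

### A. An Example

For noise of unrestricted shape, no positive noise level preserves the absence of false maxima. Take
$$H=\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad \mathcal N=[-\varepsilon,\varepsilon]^2,$$
so that $h(g)=\varepsilon\|g\|_\infty$. Up to row scaling, the matrices near $G=H$ have rows $(1+\sigma,1-\sigma)$ and $(1+\tau,-1+\tau)$. For these,
$$J=\frac{2(1-\sigma\tau)}{(2+\varepsilon+\varepsilon|\sigma|)(2+\varepsilon+\varepsilon|\tau|)}.$$
The point $G=H$ is a saddle for $\varepsilon=0$, but a strict local maximum for every $\varepsilon>0$.

### B. Isotropic Noise

We now take $h(g)=\varepsilon\|g\|_2$. This arises, for instance, when $H$ is orthogonal and $\mathcal N$ is a ball. Here $\varphi(g)\ge(1+\varepsilon)\|g\|_2$, with equality only on the coordinate axes. By Hadamard's inequality, the global maxima are therefore the perfect separators for every $\varepsilon$.

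We call an invertible $G$ *stationary* if the partial derivatives of $\log J$ with respect to its nonzero entries vanish. This includes all local maxima and all Clarke stationary points of $\log J$. As in [8], we test such points by perturbing two rows within their supports.

**Lemma 2:** *Let $G$ be invertible, and let $v_m$ be the rows of $V=G^{-T}$. For $a\ne b$, let $x_{ab}$ agree with $v_b$ on $T_a$ and vanish elsewhere. Put*
$$\alpha_{ab}=\|x_{ab}\|_2^2,\qquad u_{ab}=x_{ab}-\langle x_{ab},v_a\rangle g_a.$$
*Then $\langle u_{ab},v_a\rangle=0$ and $\langle x_{ab},g_a\rangle=0$. Replacing $g_a$ and $g_b$ by $g_a+\sigma u_{ab}$ and $g_b+\tau u_{ba}$ multiplies $\det G$ by $1-\sigma\tau\alpha_{ab}\alpha_{ba}$.*

*Proof:* The relations $\langle g_a,v_b\rangle=\delta_{ab}$ give both identities, as well as $\langle u_{ab},v_b\rangle=\alpha_{ab}$. The perturbed matrix times $G^{-1}$ differs from $I$ only in rows $a$ and $b$. Its block on these two indices has unit diagonal and off-diagonal entries $\sigma\alpha_{ab}$ and $\tau\alpha_{ba}$. ∎

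**Theorem 3:** *Let $h(g)=\varepsilon\|g\|_2$ and $\eta=\varepsilon(1+\varepsilon)$.*

*(a) If $p\eta^4+2\eta^2<1$, every stationary point of $J$ is a perfect separator or a saddle point.*

*(b) Let $d\ge3$ be a prime power with $d^2+d+1\le p$, and suppose that*
$$\frac{(d+1)^{3/2}}{d^2-d-1}<\varepsilon<(d-1)\sqrt{d+1}. \tag{10}$$
*Then $J$ has a strict local maximum at which $d^2+d+1$ outputs each mix $d+1$ sources with equal weights.*

*Consequently, the infimum $\varepsilon^{\rm loc}_p$ of the noise levels at which $J$ has a false local maximum satisfies*
$$\varepsilon^{\rm loc}_p=(1+o(1))\,p^{-1/4}\qquad(p\to\infty).$$

*Proof:* See Appendix C.

The case $\varepsilon=0$ of part (a) recovers the real-signal conclusion of [8]. The maxima in part (b) come from incidence matrices of projective planes. Such matrices were used in [15] to construct local maxima of the $\ell_1$ norm on the orthogonal group.

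Since the maxima in (b) are strict, (4) shows that the sample objective has false maxima near them once $\delta$ is small enough. Part (a) concerns the limiting objective only.

### C. A Compensated Objective

Suppose that $\mathcal N=\rho\,\mathcal N_0$, where the shape $\mathcal N_0$ is known and the level $\rho$ is not. Let $h_0$ be the seminorm (2) for $\mathcal N_0$. The width of $\mathcal N_0$ under row $m$ of $W$ equals $2h_0(g_m)$ and can be computed without knowing $H$. Subtracting $\hat\rho$ times this width from $\hat R_m$ replaces $\varphi$ in (6) by
$$\tilde\varphi(g)=\|g\|_1-(\hat\rho-\rho)h_0(g).$$
We denote the resulting objective by $\tilde J$.

**Theorem 4:** *If $\hat\rho\ge\rho$ and $(\hat\rho-\rho)\max_jh_0(e_j)<1$, then the local maxima of $\tilde J$ are exactly the perfect separators, and all of them are global.*

*Proof:* The hypothesis makes $\tilde\varphi$ positive away from zero. Let $G$ be a local maximum. It is necessarily invertible, and we scale it so that $\tilde\varphi(g_m)=1$.

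Choose a subgradient $b_m$ of the seminorm $(\hat\rho-\rho)h_0$ at $g_m$. Its entries have magnitude below one. For $g$ near $g_m$ and supported on $T_m$,
$$\tilde\varphi(g)\le\langle\operatorname{sign}(g_m)-b_m,\,g\rangle,$$
with equality at $g_m$. Thus, among matrices with these supports, $G$ remains a local maximum when the denominators are replaced by these linear forms. Differentiating gives $v_m=\operatorname{sign}(g_m)-b_m$ on $T_m$. In particular, $v_m$ has no zero entry on $T_m$.

If two supports $T_a$ and $T_b$ meet, then $\alpha_{ab}\alpha_{ba}>0$. The perturbation of Lemma 2 with $\sigma\tau<0$ then increases $|\det G|$ and leaves the linear forms unchanged, which is a contradiction. The supports are therefore disjoint, so $G$ is a perfect separator. Finally, a global maximum exists by compactness, and all perfect separators have the same value. ∎

## VI. EXTENSION TO COMPLEX SIGNALS

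The complex objectives of [4], [8] are the real objectives in dimension $2p$, restricted to the real representations of complex matrices. Suppose that (A2) holds for the $2p$ real and imaginary parts, with $\varepsilon<5/7$.

By Theorem 1, the unrestricted maximum is attained at the real representation of $H^{-1}$, which belongs to the restricted set. The restricted maxima are therefore unrestricted maxima as well. They recover the complex sources up to permutation, real scaling and rotations by multiples of $\pi/2$.

A single complex interferer has real rank at most two. In that case, Theorem 2(b) gives the same conclusion for all $\varepsilon<1$.

## VII. NUMERICAL EXAMPLES

The table evaluates the bounds of Theorem 3 on $\varepsilon^{\rm loc}_p$. The entries come from the formulas, without simulation.

| $p$ | $d$ | lower bound | $p^{-1/4}$ | upper bound |
|---|---|---|---|---|
| 57 | 7 | 0.268 | 0.364 | 0.552 |
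| 993 | 31 | 0.152 | 0.178 | 0.195 |
| 10303 | 101 | 0.090 | 0.099 | 0.103 |

For example, let $p=57$ and $\varepsilon=0.6$. The global maxima are perfect separators for every noise shape. With isotropic noise, the same objective also has a strict local maximum at which every output mixes eight sources.

## VIII. CONCLUSION

Under bounded noise and assumption (A2), the two classical guarantees for BCA have different noise tolerances. The global maxima remain exact up to a level that is independent of the dimension and within 3 dB of the identifiability limit. The absence of false local maxima fails at order $p^{-1/4}$ for isotropic noise, and can fail at arbitrarily small levels for other shapes. It can be restored by compensation when the shape is known.

We do not know whether $5/7$ can be replaced by $1$ in Theorem 1 for noise of rank three or more.

## APPENDIX

### A. Proof of Lemma 1

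We use induction on $p$. For $p=1$, (7) is an equality. We may assume that $G$ is invertible and that $\varphi(g_m)=1$ for all $m$.

*1) Eliminating a column:* The triangle inequality for $h$ gives
$$\varphi(g)\ge(1+\varepsilon_j)|g_j|+\sum_{i\ne j}(1-\varepsilon_i)|g_i|, \tag{11}$$
where $g_i$ here denotes entry $i$ of $g$. Hence $|G_{mj}|\le\lambda_j:=1/(1+\varepsilon_j)$.

Fix a column $j$ and write $x_m=|G_{mj}|$. Order the rows so that $t=x_1$ is the largest of these numbers. For $m\ge2$, put
$$g_m'=g_m-(G_{mj}/G_{1j})\,g_1.$$
The $j$th entries cancel, so the triangle inequality for the $\ell_1$ part improves by $2x_m$:
$$\varphi(g_m')\le1+x_m/t-2x_m.$$

The rows $g_m'$ lie in a coordinate hyperplane, on which $h$ satisfies the same hypothesis. Their determinant in that hyperplane has magnitude $|\det G|/t$. By induction, (7) follows if
$$E:=t\prod_{m\ge2}\Big(1+(1-2t)\frac{x_m}{t}\Big)\le\lambda_j. \tag{12}$$

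*2) Part (a):* We first reduce to the case $\varepsilon_j=5/7$ for all $j$. Put $c_j=\frac7{12}(1+\varepsilon_j)\le1$ and write
$$\varphi(g)=\sum_jc_j|g_j|+\Big(h(g)+\sum_j(1-c_j)|g_j|\Big).$$
The term in parentheses is a seminorm with value $\frac57c_j$ at $e_j$. Inequality (7) is invariant under rescaling of the coordinates, so the substitution $g_j\mapsto c_jg_j$ gives the reduction. We now have $\lambda_j=\lambda=7/12$ for all $j$. Put $\kappa=\lambda^{-2}=144/49$.

Suppose first that every column satisfies $\|G_{:,j}\|_2\le\lambda\|G_{:,j}\|_1$. Hadamard's inequality and the arithmetic-geometric mean inequality give
$$|\det G|\le\lambda^p\prod_j\|G_{:,j}\|_1\le\lambda^p\Big(\frac1p\sum_m\|g_m\|_1\Big)^p\le\lambda^p,$$
which is (7).

Otherwise, some column has $\|x\|_2>\lambda\|x\|_1$. We show that this column satisfies (12). If $t\ge1/2$, all factors of the product in (12) lie in $[0,1]$, so $E\le t\le\lambda$.

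If $t<1/2$, put
$$\omega=1-2t\in(0,1),\qquad \xi_m=x_m/t\in[0,1],\qquad K=1+\sum_{m\ge2}\xi_m.$$
The choice of column gives
$$K^2/\kappa<1+\sum_{m\ge2}\xi_m^2\le K, \tag{13}$$
and hence $K<\kappa$.

Let $\beta=\omega-\log(1+\omega)$, so that $0<\beta\le\omega^2/2$. The function
$$\frac{\zeta-\log(1+\zeta)}{\zeta^2}=\int_0^1\frac{a\,da}{1+a\zeta}$$
decreases for $\zeta>0$. Therefore $\log(1+\omega\xi)\le\omega\xi-\beta\xi^2$ for $\xi\in[0,1]$. By (13),
$$\log(E/t)\le\omega(K-1)-\beta\,(K^2/\kappa-1).$$

For $K\le\kappa$, the derivative of the right side with respect to $K$ is at least $\omega-2\beta\ge0$. We may thus replace $K$ by $\kappa$, which gives $\log(E/t)\le(\kappa-1)\log(1+\omega)$. The resulting bound is largest at $t=1/\kappa$, so
$$E\le t(2-2t)^{\kappa-1}\le\frac1\kappa\Big(2-\frac2\kappa\Big)^{\kappa-1}=\lambda^2\Big(\frac{95}{72}\Big)^{95/49}.$$
Finally,
$$\frac{95}{49}\log\frac{95}{72}<0.538<\log\frac{12}{7}.$$
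Hence $E<\lambda$, which proves (a).

*3) Part (b):* Write $h(g)=\|Lg\|$, where $L$ maps onto a normed space $Y$ of dimension at most two. Since $|\det G|$ is convex in each row, we may assume that all rows are extreme points of the unit ball of $\varphi$.

Let $g$ be such a point, with support $T$. Suppose that $u$ is supported on $T$ and that $Lu\in\operatorname{span}(Lg)$. Then $\varphi(g+\sigma u)$ is affine in $\sigma$ near zero. After a suitable multiple of $g$ is subtracted from $u$, it is constant. Extremality then forces $u\in\operatorname{span}(g)$. It follows that
$$|T|\le1+\dim\big(Y/\operatorname{span}(Lg)\big).$$

Every row therefore has at most three nonzero entries. At least one row has at most two, because either $Y=\{0\}$ or some $Lg_m$ is nonzero. Hence some column $j$ has at most two nonzero entries. For this column,
$$E=x_1+x_2-2x_1x_2,\qquad x_1,x_2\in[0,\lambda_j].$$
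This expression is affine in each variable. Its maximum is $\max\{\lambda_j,\,2\lambda_j(1-\lambda_j)\}$, which equals $\lambda_j$ because $\lambda_j\ge1/2$. Thus (12) holds. ∎

### B. Proof of Theorem 2

*Part (a):* Put $A=H^{-1}H'$, and let $h'$ be the seminorm of the second model. Equality of the hulls gives
$$\|g\|_1+h(g)=\|gA\|_1+h'(gA).$$

Let $\mathcal L$ index the columns of $A$ that are not multiples of coordinate vectors, and define $\mathcal L'$ in the same way for $A^{-1}$. The remaining columns of $A$ are multiples of exactly those $e_j$ with $j\notin\mathcal L'$. Hence $|\mathcal L|=|\mathcal L'|$, and block triangularity gives
$$(A^{-1})_{\mathcal L,\mathcal L'}=(A_{\mathcal L',\mathcal L})^{-1}. \tag{14}$$

Consider the function
$$f(g)=h(g)-\sum_{l\in\mathcal L}|gA_{:,l}|=h'(gA)+\sum_{l\notin\mathcal L}|gA_{:,l}|-\|g\|_1.$$
The first expression is locally convex off the hyperplanes $gA_{:,l}=0$ with $l\in\mathcal L$. The second is locally convex off the coordinate hyperplanes. So $f$ is locally convex outside a finite union of subspaces of codimension two.

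Generic segments avoid this union, and $f$ is continuous. Therefore $f$ is convex. It is also even and vanishes at zero, so it is nonnegative. Evaluating at $e_j$ gives
$$\sum_{l\in\mathcal L}|A_{jl}|\le\varepsilon_j<1.$$
By symmetry, $\sum_{j\in\mathcal L'}|(A^{-1})_{lj}|<1$ for every $l$. If $\mathcal L$ were nonempty, (14) would give a matrix and its inverse that both have $\ell_\infty$ operator norm below one. This is impossible, so $\mathcal L$ is empty.

*Part (b):* After row permutation and scaling, a matrix near a perfect separator has the form $I+X$, where $X$ has zero diagonal. Its log-determinant is $O(\|X\|^2)$. By (11), row $m$ has
$$\varphi(g_m)\ge1+\varepsilon_m+(1-\varepsilon)\|X_{m,:}\|_1.$$
This proves strict local maximality.

Now let $h$ have rank at most two. For small $\gamma>0$, put
$$\varphi_2(g)=\gamma\sum_j\varphi(e_j)|g_j|,\qquad\varphi_1=\varphi-\varphi_2.$$
Since $\varepsilon<1$, Lemma 1(b) applies to $\varphi_1$ after a rescaling of the coordinates. Inequality (7) also holds for $\varphi_2$, by Hadamard's inequality and $\|\cdot\|_2\le\|\cdot\|_1$. For $\varphi_2$, it is strict unless $G$ is a perfect separator.

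Superadditivity of the geometric mean now gives
$$\Big(\prod_m\varphi(g_m)\Big)^{1/p}\ge\sum_{i=1}^2\Big(\prod_m\varphi_i(g_m)\Big)^{1/p}\ge\big((1-\gamma)+\gamma\big)\Big(|\det G|\prod_j\varphi(e_j)\Big)^{1/p}.$$
The last inequality is strict unless $G$ is a perfect separator.

*Part (c):* Let $y=s+u(e_1+e_2)$, where $(s,u)$ runs through $\{-1,1\}^{p+1}$.

- In the first model, $H=I$ and the noise is $u(e_1+e_2)$.
- In the second, the sources are $(u,s_2,\dots,s_p)$, the mixing matrix is $H'=[e_1+e_2,e_2,\dots,e_p]$, and the noise is $s_1e_1$.

Since $H'^{-1}e_1=e_1-e_2$, both peak ratios equal one. Both models satisfy (A2), and Lemma 1(b) shows that both zero-forcing separators maximize $J_1$. ∎

### C. Proof of Theorem 3

*Part (a):* Suppose that $G$ is stationary, and is neither a perfect separator nor a saddle point. Scale it so that $\varphi(g_m)=1$, and put $k_m=|T_m|$. Then
$$\frac1{\|g_m\|_2}\le(1+\varepsilon)\sqrt{k_m}.$$
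Stationarity gives
$$V_{mj}=\operatorname{sign}(G_{mj})+\varepsilon\,\frac{G_{mj}}{\|g_m\|_2},\qquad j\in T_m.$$
Hence $|V_{mj}|\ge1$ on $T_m$, and $\alpha_{ab}\ge|T_a\cap T_b|$.

Apply the perturbation of Lemma 2. The component of $u_{ab}$ orthogonal to $g_a$ is $x_{ab}$. To second order, $\log J$ therefore changes by
$$-\sigma\tau\,\alpha_{ab}\alpha_{ba}-\frac\varepsilon2\Big(\frac{\alpha_{ab}\sigma^2}{\|g_a\|_2}+\frac{\alpha_{ba}\tau^2}{\|g_b\|_2}\Big).$$
This quadratic form is indefinite if $\alpha_{ab}\alpha_{ba}>\varepsilon^2/(\|g_a\|_2\|g_b\|_2)$. Since $G$ is not a saddle point, we obtain
$$|T_a\cap T_b|\le\eta\,(k_ak_b)^{1/4}\qquad(a\ne b). \tag{15}$$

If $T_a=\{j\}$, then $V_{bj}=0$ for all $b\ne a$, so no other row uses column $j$. Remove all such rows and columns. An $n\times n$ block remains, with $2\le n\le p$, in which every row has at least two nonzero entries.

By (15), the rows of this block with $k_a\eta^2<1$ have disjoint supports, so there are at most $n/2$ of them. The remaining rows form a set $\mathcal H$ of size $\nu\ge n/2$, and they satisfy $1/k_a\le\eta^2$.

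Let $w=\sum_{a\in\mathcal H}\mathbf 1_{T_a}/k_a$. Its $n$ entries sum to $\nu$. By the Cauchy–Schwarz inequality and (15),
$$\frac{\nu^2}{n}\le\|w\|_2^2=\sum_{a\in\mathcal H}\frac1{k_a}+\sum_{\substack{a,b\in\mathcal H\\a\ne b}}\frac{|T_a\cap T_b|}{k_ak_b}\le\nu\eta^2+\nu^2\eta^4.$$
Hence $1\le2\eta^2+p\eta^4$, contrary to the hypothesis.

*Part (b):* Let $M$ be the line-point incidence matrix of a projective plane of order $d$. Put $k=d+1$ and $\theta=\varepsilon/\sqrt k$. Every row and column of $M$ contains $k$ ones, and any two rows share exactly one column. Therefore
$$MM^T=dI+\mathbf 1\mathbf 1^T,\qquad M^{-T}=\frac1d\Big(M-\frac1k\mathbf 1\mathbf 1^T\Big).$$
Each row of $M$ has $\varphi=k(1+\theta)$. Condition (10) is equivalent to
$$\frac{\theta}{k(1+\theta)}>\frac1{d^2}\qquad\text{and}\qquad 1+\theta<d. \tag{16}$$

Take $G=\operatorname{diag}(M,I)$ and write $F=\log J$. Up to row scaling, every nearby matrix has the form $G+X+Y$. Here $X$ is supported on the support of $G$ and has zero row sums, while $Y$ vanishes on that support.

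We first treat $Y$. Off the support of $G$, the entries of $V=G^{-T}$ equal $-1/(kd)$ inside the first block and zero elsewhere. By (16), they all satisfy $|V_{mj}|<1/\varphi(g_m)$. For $0<\tau<1$, and as $X,Y\to0$,
$$\frac{\partial}{\partial\tau}F(G+X+\tau Y)\le\sum_{m,j}|Y_{mj}|\Big(|V_{mj}|-\frac1{\varphi(g_m)}+o(1)\Big).$$
Hence $F(G+X+Y)<F(G+X)$ for small $X$ and small $Y\ne0$.

The matrix $X$ vanishes outside the first block, and we identify it with that block. Since $X\mathbf 1=0$, we have $XM^{-1}=XM^T/d$. This matrix has zero diagonal. Its $(a,b)$ entry is $X_{aj}/d$, where $j$ is the common point of lines $a$ and $b$. Consequently,
$$\operatorname{tr}\big((XM^{-1})^2\big)=\frac1{d^2}\sum_j\Big[\Big(\sum_aX_{aj}\Big)^2-\sum_aX_{aj}^2\Big]\ge-\frac{\|X\|_F^2}{d^2}.$$

Row $a$ of $M+X$ has $\varphi=k+\varepsilon\sqrt{k+\|X_{a,:}\|_2^2}$. Expanding the logarithms gives
$$F(G+X)-F(G)\le-\frac12\Big(\frac{\theta}{k(1+\theta)}-\frac1{d^2}\Big)\|X\|_F^2+O(\|X\|_F^3).$$
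By (16), $G$ is a strict local maximum.

*The threshold:* Part (a) gives $\varepsilon^{\rm loc}_p\ge(1-o(1))p^{-1/4}$. By the prime number theorem, there is a prime $d=(1-o(1))\sqrt p$ with $d^2+d+1\le p$. Part (b) then gives $\varepsilon^{\rm loc}_p\le(1+o(1))p^{-1/4}$. ∎
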